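\documentclass[11pt,oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Positive definite block structures:\\ a sharp strong Szeg\H{o} theorem and preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
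\maketitle

\begin{abstract}
We study matrices $A_{\bn}$ made of rectangular Toeplitz blocks of arbitrary sizes. The blocks are generated by the entries of a Hermitian matrix-valued function $F$, positive definite almost everywhere, with $F$ and $\log\det F$ integrable. In the unilevel case, $\log\det A_{\bn}$ exceeds its first order approximation by an amount between $0$ and $\D(F)$, the $H^{1/2}$ energy of $F$ in the Riemannian metric of the positive definite cone. This remainder is bounded over all sizes if and only if $\D(F)<\infty$, and we then find its limit as the distinct sizes grow and move apart. For equal sizes we obtain a matrix version of the theorems of Ibragimov and Golinskii--Ibragimov. The same condition characterizes the boundedness of the Kaporin number for the blocking preconditioner made of a bounded number of growing Frobenius optimal circulants, and it gives an explicit superlinear bound for the conjugate gradient method. For multilevel blocks with proportional sizes we determine the surface term of $\log\det A_{\bn}$, provided that $F$ is continuous, has finite energy, is nonsingular on almost every coordinate line, and satisfies a Nikolskii inequality. These hypotheses allow the zeros of multidimensional fractional diffusion symbols.
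\end{abstract}

\section{Introduction}

When coupled fields are discretized on grids of different sizes, or the channels of a signal are recorded for different times, one obtains a block structure whose blocks are rectangular (multilevel) Toeplitz matrices. Distribution results in the Weyl sense describe such matrices to first order, since they discard every term whose rank is small compared with the size. The convergence of a preconditioned Krylov method depends on the discarded terms. For a single Toeplitz matrix, the classical measure of these terms is the strong Szeg\H{o} limit theorem. Our purpose is to prove that theorem for positive definite block structures, under a necessary and sufficient condition in the unilevel case, and to apply it to preconditioning.

\subsection*{State of the art and novelty}

The Weyl distribution of unilevel block structures was found in \cite{FAS} for rational size ratios and in \cite{ASS} for irrational ones; see \cite{AT} for non-Hermitian structures. Barakitis, Donatelli, Ferri, Loi, Serra-Capizzano, and Sormani \cite{source} derived a preconditioner from this analysis: the blocks are cut into equal pieces, and each piece is replaced by a circulant. For rational ratios they prove a weak cluster at $1$ of the preconditioned matrix-sequence and, for continuous symbols, a strong cluster at $0$ of the approximation error. They single out the multilevel case as the main open direction. Block Jacobi preconditioning is studied at the level of distributions in \cite{GS}.

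For one Toeplitz matrix with a scalar symbol $f\ge0$, the second order theory is complete. If $f$ and $\log f$ are integrable, and $\varphi_k$ are the Fourier coefficients of $\log f$, then
\begin{equation}\label{eq:scalar}
\lim_{m\to\infty}\big(\log\det T_m(f)-m\varphi_0\big)=\sum_{k\ge1}k|\varphi_k|^2,
\end{equation}
whether the sum is finite or not. This is due to Ibragimov \cite{Ib} and Golinskii and Ibragimov \cite{GI}; see \cite[Chapter 6]{Simon}. For matrix-valued symbols, Widom \cite{W74,W76} treated bounded $H^{1/2}$ symbols under invertibility hypotheses, and symbols with jumps are treated in \cite{BEV}. For unbounded positive definite symbols the question can be rephrased in terms of a Hankel operator built from the spectral factors \cite{Peller,Bingham}. Treil and Volberg \cite{TV} characterized the compactness of that operator, and showed that the matrix logarithm does not give the right criterion. We are not aware of a necessary and sufficient condition on the symbol itself for the matrix strong Szeg\H{o} theorem, nor of such a theorem for blocks of unequal sizes. The classical multidimensional theorems \cite{Linnik,Dok,W80} concern one domain and symbols without zeros.

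We work with a Hermitian $r\times r$ symbol $F$, positive definite almost everywhere, such that $F$ and $\log\det F$ are integrable. In one variable, the quantity that replaces the sum in \eqref{eq:scalar} is
\begin{equation}\label{eq:D}
\D(F)=\frac1{8\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}
\frac{\big\|\log\big(F(s)^{-1/2}F(t)F(s)^{-1/2}\big)\big\|_2^2}{|\e^{\iota s}-\e^{\iota t}|^2}\dd s\dd t ,
\end{equation}
where $\|\cdot\|_2$ is the Frobenius norm and $\iota^2=-1$. Let $\Phi_{\bn}(F)$ be the difference between $\log\det A_{\bn}$ and its first order term, and let $E(F)\in[1,\infty]$ be the Szeg\H{o}--Widom constant. We prove the following results.
\begin{enumerate}
\item In the unilevel case, for every $r$ and all block sizes,
\[
0\le\Phi_{\bn}(F)\le\log E(F)\le\D(F)\le E(F)-1 .
\]
Hence $E(F)$ is finite exactly when $\D(F)$ is. In that case $\Phi_{\bn}(F)$ converges as the distinct sizes grow and move apart in a fixed order. The arithmetic nature of the ratios plays no role (Theorem \ref{thm:main}).
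\item For $d$-level blocks with sides proportional to $n$, we compute the limit of $\Phi_{\bn}(F)/n^{d-1}$. Here $F$ is continuous, has finite energy, is nonsingular on almost every coordinate line, and satisfies a Nikolskii inequality (Theorem \ref{thm:multi}). Finite energy alone is not enough when $d\ge2$.
\item Consider the unilevel preconditioner of \cite{source}, extended to arbitrary ratios and built from a bounded number of growing Frobenius optimal circulants. The eigenvalues of the preconditioned matrix satisfy $\sum_j(\lambda_j-1-\log\lambda_j)=O(1)$ if and only if $\D(F)<\infty$ (Theorem \ref{thm:circ}).
\end{enumerate}

The central step is the inequality $\log E(F)\le\D(F)$. We bound the derivative of $\log E$ with respect to the symbol, and we integrate the bound along a harmonic map into the positive definite cone. The constants do not depend on $r$, which allows us to treat a multilevel matrix as a unilevel one with a very large symbol.

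Several ingredients are borrowed. The reading of $\log E$ as a mutual information is classical \cite{IR}. The derivative formula for equal sizes goes back to Widom \cite{W74}. The use of maps into the cone was suggested by Donaldson's view of spectral factorization as a Dirichlet problem \cite{Don}, and \eqref{eq:D} is the integral of Douglas \cite{Douglas} with a curved target. The last inequality of the chain uses the operator of Kerzman and Stein \cite{KS}.

Section \ref{sec:setting} fixes the notation and collects the tools. Sections \ref{sec:uni} and \ref{sec:multi} treat unilevel and multilevel blocks. Section \ref{sec:prec} concerns preconditioning, Section \ref{sec:ex} contains examples, and Section \ref{sec:end} lists open problems.

\section{Problem setting and theoretical tools}\label{sec:setting}

Let $\T=\R/2\pi\Z$. Integrals over $\T^d$ are taken with respect to the normalized Lebesgue measure. Given $F=(f_{i,j})_{i,j=1}^r$ on $\T^d$ and $I\subseteq\{1,\dots,r\}$, we write $F_I$ for the principal submatrix with indices in $I$, and we set
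\[
\gamma(F)=\int_{\T^d}\log\det F .
\]
An empty determinant equals $1$. The following assumption is in force throughout.

\begin{assumption}\label{as:symbol}
The function $F$ is Hermitian and positive definite almost everywhere, and both $F$ and $\log\det F$ are integrable.
\end{assumption}

By Fischer's inequality, every $F_I$ inherits this property. For $S\subseteq\{1,\dots,r\}\times\Z^d$ we use the Fourier coefficients of $F$ to define
\[
T_S(F)=\big[\hat f_{i,j}(x-y)\big]_{(i,x),(j,y)\in S}.
\]
Given positive integers $\bn=(n_{i,a})$, with $1\le i\le r$ and $1\le a\le d$, let
\[
I(x)=\{i:\ 0\le x_a<n_{i,a}\text{ for all }a\},\qquad x\in\Z^d,
\]
be the set of components present at $x$. The block structure $A_{\bn}=A_{\bn}(F)$ is $T_S(F)$ with $S=\{(i,x):i\in I(x)\}$. For $d=1$ we drop the index $a$, and
\[
A_{\bn}=\begin{bmatrix}
T_{n_1}(f_{1,1})&\cdots&T_{n_1,n_r}(f_{1,r})\\
\vdots&\ddots&\vdots\\
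T_{n_r,n_1}(f_{r,1})&\cdots&T_{n_r}(f_{r,r})
\end{bmatrix}.
\]
Blocks with $s\times s$ generating functions, as in \cite{source}, take this form after a permutation, each size being repeated $s$ times. The object of our study is the remainder
\[
\Phi_{\bn}(F)=\log\det A_{\bn}(F)-\sum_{x\in\Z^d}\gamma\big(F_{I(x)}\big).
\]
The next assumption is used only where it is mentioned.

\begin{assumption}\label{as:sizes}
The sizes depend on a parameter $n\to\infty$, with $n_{i,a}\le n$ and $n_{i,a}/n\to c_{i,a}\in(0,1]$. Moreover, $n_{i,a}=n_{j,a}$ whenever $c_{i,a}=c_{j,a}$.
\end{assumption}

When $d=1$ and all sizes equal $m$, we write $T_m(F)$ and $\Phi_m(F)$, with $\Phi_0(F)=0$. We need two classical results.

\begin{theorem}[\cite{WM,HL}]\label{thm:first}
For $d=1$, the differences $\Phi_{m+1}(F)-\Phi_m(F)$ are nonnegative and tend to $0$.
\end{theorem}

Therefore the Szeg\H{o}--Widom constant $E(F)=\lim_m\exp\Phi_m(F)$ exists in $[1,\infty]$.

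\begin{theorem}[\cite{CG}]\label{thm:fact}
A smooth positive definite function $F$ on $\T$ can be written as $F=\Psi^*\Psi$, where $\Psi$ and $\Psi^{-1}$ are smooth and have only nonnegative frequencies. There is also such a factorization with nonpositive frequencies.
\end{theorem}

\subsection{The positive definite cone}

Let $\mathcal P$ be the cone of positive definite $r\times r$ matrices, with the Riemannian metric $|V|_X=\|X^{-1/2}VX^{-1/2}\|_2$. It is complete and simply connected, it has nonpositive curvature, and its distance is
\[
\delta(X,Y)=\big\|\log(X^{-1/2}YX^{-1/2})\big\|_2=\delta(X^{-1},Y^{-1});
\]
see \cite[Chapter 6]{Bhatia}.

\begin{lemma}\label{lem:delta}
Let $w(t)=-2t\log t-2(1-t)\log(1-t)$. Then
\begin{equation}\label{eq:chord}
\delta(X,Y)^2=\int_0^1|Y-X|^2_{(1-t)X+tY}\;w(t)\dd t .
\end{equation}
Consequently, $\delta$ does not increase if the same positive semidefinite matrix is added to $X$ and $Y$, or if they are replaced by $X_I$ and $Y_I$. If $\kappa^{-1}\Id\le X,Y\le\kappa\,\Id$, then
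\begin{equation}\label{eq:bilip}
\kappa^{-1}\|X-Y\|_2\le\delta(X,Y)\le\kappa\|X-Y\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
By simultaneous diagonalization it suffices to take scalars $X=1$ and $Y=1+u$. Two integrations by parts turn the integral into
\[
\int_0^1\frac{2\big(\log(1+tu)-t\log(1+u)\big)}{t(1-t)}\dd t .
\]
This vanishes at $u=0$ and has derivative $2\log(1+u)/(1+u)$, so it equals $\log^2(1+u)$. The consequences hold because $w\ge0$, $\int_0^1w=1$, the norm $|V|_X$ decreases when $X$ increases, and $|V_I|_{X_I}\le|V|_X$.
\end{proof}

\begin{theorem}[\cite{Hamilton,Jost}]\label{thm:harm}
Let $F,G:\T\to\mathcal P$ be smooth and let $\eta>0$. There is a smooth harmonic map $H:\T\times[0,\eta]\to\mathcal P$ with $H(\cdot,0)=F$ and $H(\cdot,\eta)=G$. For every $Y\in\mathcal P$ it satisfies
\[
\Delta\,\delta(H,Y)^2\ge2|\nabla H|^2,\qquad\text{where}\quad |\nabla H|^2=|\partial_\theta H|_H^2+|\partial_yH|_H^2 .
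\]
\end{theorem}

The existence statement is Hamilton's theorem, applied to a closed geodesic ball containing the boundary values. The inequality follows from the composition formula for harmonic maps, since in nonpositive curvature the Hessian of $\delta(\cdot,Y)^2$ is at least twice the metric.

\begin{definition}\label{def:energy}
Let $e_a$ be the $a$-th coordinate vector. For $x\in\R$ and $\eta>0$ set
\[
\omega_{F,a}(x)=\int_{\T^d}\delta\big(F(\theta+xe_a),F(\theta)\big)^2\dd\theta,\qquad
k_\eta(x)=\frac{\pi}{4\eta^2\sinh^2(\pi x/2\eta)}\le\frac1{\pi x^2}.
\]
The energy of $F$ in direction $a$ and its localized version are
\[
\D_a(F)=\frac1{4\pi}\int_\R\frac{\omega_{F,a}(x)}{x^2}\dd x,\qquad
\D_a^\eta(F)=\frac14\int_\R k_\eta(x)\,\omega_{F,a}(x)\dd x .
\]
\end{definition}

For $d=1$ we recover \eqref{eq:D}, because $\sum_{j\in\Z}(x+2\pi j)^{-2}=|1-\e^{\iota x}|^{-2}$. We have $\D_a^\eta(F)\le\D_a(F)$. If $\D_a(F)<\infty$, then $\D_a^\eta(F)\to0$ as $\eta\to0$, by dominated convergence.

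\begin{lemma}\label{lem:fejer}
Suppose that $F$ and $F^{-1}$ are bounded and that $\D_a(F)<\infty$. Then the Fej\'er means $F^{(q)}$ of $F$ satisfy $\int_{\T^d}\delta(F^{(q)},F)^2\to0$ and $\D_a^\eta(F^{(q)})\to\D_a^\eta(F)$ as $q\to\infty$.
\end{lemma}

\begin{proof}
The means obey the same upper and lower bounds as $F$, so the first claim follows from \eqref{eq:bilip}. By \eqref{eq:bilip} again, the quotient $(F(\theta+xe_a)-F(\theta))/x$ belongs to $L^2(\T^d\times\R)$. By Parseval's identity, the quotients of $F^{(q)}$ converge to it in that space. The integrands defining $\D_a^\eta(F^{(q)})$ converge locally in measure and are bounded by a constant times the squared norms of these quotients. The generalized dominated convergence theorem gives the second claim.
\end{proof}

\subsection{Coupling across a cut}

Let $d=1$ and write $F=R^*R$ with $R$ square and measurable. For an index set $S$, let $\Pi_S$ be the orthogonal projection of $L^2(\T,\C^r)$ onto the closed span of the functions $R(\theta)e_i\e^{\iota x\theta}$, $(i,x)\in S$. Their Gram matrix is $T_S(F)$. For finite $S$ put $h(S)=\log\det T_S(F)$. If $S$ and $S'$ are finite and disjoint, the Schur complement formula gives
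\begin{equation}\label{eq:info}
\mathcal I(S,S'):=h(S)+h(S')-h(S\cup S')=-\sum_j\log(1-\sigma_j^2),
\end{equation}
where $\sigma_j$ are the singular values of $\Pi_{S'}\Pi_S$. Thus $\mathcal I$ is nonnegative and increases with both arguments. In particular, $h(S\mid S'):=h(S\cup S')-h(S')$ decreases when $S'$ increases.

\begin{definition}
For $I\subseteq J\subseteq\{1,\dots,r\}$, and with intervals understood in $\Z$, set
\[
\mu_m(F;J,I)=\mathcal I\big(J\times[-m,0),\,I\times[0,m)\big),\qquad
\mu_\infty(F;J,I)=\sup_m\mu_m(F;J,I).
\]
We omit $J$ and $I$ when both equal $\{1,\dots,r\}$.
\end{definition}

Let $S_-=J\times(-\infty,0)$, $S_+=I\times[0,\infty)$, and $C=\Pi_{S_+}\Pi_{S_-}$. By \eqref{eq:info}, $\mu_\infty(F;J,I)$ is finite exactly when $C$ is a Hilbert--Schmidt operator with $\|C\|<1$. In that case
\begin{equation}\label{eq:fredholm}
\mu_\infty(F;J,I)=-\log\det(\Id-C^*C).
\end{equation}
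If $F$ and $F^{-1}$ are bounded, we may replace $C$ by $T_{S_+}(F)^{-1/2}\,\Gamma(F)\,T_{S_-}(F)^{-1/2}$, where $\Gamma(F)$ is the off-diagonal Hankel block of $T_{S_-\cup S_+}(F)$. The condition $\|C\|<1$ is then automatic.

\section{Block structures with unilevel Toeplitz blocks}\label{sec:uni}

In this section $d=1$. As $x$ runs through $0,1,2,\dots$, the set $I(x)$ takes the values
\[
\{1,\dots,r\}=I_1\supsetneq I_2\supsetneq\dots\supsetneq I_\nu\supsetneq I_{\nu+1}=\emptyset .
\]
We call $\{x\ge0:I(x)=I_k\}$ the $k$-th layer, for $k\le\nu$, and we denote its length by $\ell_k$. Thus $\ell_1$ is the smallest size, and the other $\ell_k$ are the gaps between consecutive distinct sizes.

\begin{theorem}\label{thm:main}
Let $F$ satisfy Assumption \ref{as:symbol}. For all sizes $\bn$ we have, in $[0,\infty]$,
\begin{equation}\label{eq:chain}
0\le\Phi_{\bn}(F)\le\log E(F)\le\D(F)\le E(F)-1 .
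\end{equation}
In particular, the three conditions
\[
\sup_{\bn}\Phi_{\bn}(F)<\infty,\qquad E(F)<\infty,\qquad \D(F)<\infty
\]
are equivalent. If they hold, the sets $I_k$ are fixed, and all $\ell_k\to\infty$, then
\begin{equation}\label{eq:limit}
\Phi_{\bn}(F)\longrightarrow\sum_{k=1}^\nu\big(\mu_\infty(F;I_k,I_k)-\mu_\infty(F;I_k,I_{k+1})\big),
\end{equation}
where each term is given by the Fredholm determinant \eqref{eq:fredholm}.
\end{theorem}

Under Assumption \ref{as:sizes} the conditions on the layers hold for large $n$, and we denote the limit \eqref{eq:limit} by $\Phi^\infty_{\bc}(F)$, with $\bc=(c_i)$. It depends on $\bc$ only through the ordering of the $c_i$. For $r=1$, formula \eqref{eq:scalar} says that $\log E(F)=\D(F)$, so the constant in \eqref{eq:D} cannot be lowered.

The proof occupies the rest of the section.

\subsection{Reduction to the cuts}

\begin{lemma}\label{lem:cuts}
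We have $\mu_\infty(F)=\log E(F)$ and $0\le\Phi_{\bn}(F)\le\log E(F)$. If all $\ell_k\ge m$, then $\Phi_{\bn}(F)=\sum_{k=1}^\nu(u_k-v_k)$, where
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\mu_m(F;I_k,I_k)&\le u_k\le\mu_\infty(F;I_k,I_k),\\
\mu_m(F;I_k,I_{k+1})&\le v_k\le\mu_\infty(F;I_k,I_{k+1}).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
For two adjacent intervals of lengths $m$ and $l$ that carry all the components, $\mathcal I$ equals $\Phi_m+\Phi_l-\Phi_{m+l}$. By Theorem \ref{thm:first}, this increases to $\Phi_m$ as $l\to\infty$. Hence
\begin{equation}\label{eq:muphi}
\mu_m(F)\le\Phi_m(F)\le\mu_\infty(F),
\end{equation}
which proves the first claim.

Build the index set of $A_{\bn}$ from right to left, one column $I(x)\times\{x\}$ at a time. The columns to the right of $x$ contain only components in $I(x)$. By the monotonicity of $h(\cdot\mid\cdot)$ and Theorem \ref{thm:first}, the column at $x$ adds at least $\gamma(F_{I(x)})$ to $h$. Thus $\Phi_{\bn}\ge0$. Adding a full column on the left shows in the same way that $\Phi_{\bn}\le\Phi_{\bn+\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

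Next build the index set of $A_{\bn+l\mathbf 1}$ from left to right. Every component of a column is present in all the previous columns, and therefore
\[
\Phi_{\bn}(F)\le\Phi_{\bn+l\mathbf 1}(F)\le\Phi_l(F)+\sum_{x\ge0}\big(\Phi_{l+x+1}(F_{I(x)})-\Phi_{l+x}(F_{I(x)})\big).
\]
The sum has at most $\max_in_i$ nonzero terms, and each tends to $0$ as $l\to\infty$. So $\Phi_{\bn}(F)\le\log E(F)$.

Finally, let $S_k$ be the part of the index set lying over the $k$-th layer. Repeated use of \eqref{eq:info} gives the stated decomposition, with
\[
u_k=\Phi_{\ell_k}(F_{I_k}),\qquad v_k=\mathcal I(S_k,\,S_{k+1}\cup\dots\cup S_\nu).
\]
The bounds \eqref{eq:sandwich} follow from \eqref{eq:muphi} and the monotonicity of $\mathcal I$.
\end{proof}

\subsection{Dependence on the symbol}

\begin{lemma}\label{lem:grad}
Let $H:\T\times[0,\eta]\to\mathcal P$ be smooth, let $J=\{1,\dots,r\}$, and let $I\subseteq J$. Then
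\[
\Big|\frac{\mathrm d}{\mathrm dy}\,\mu_\infty\big(H(\cdot,y);J,I\big)\Big|
\le\Big(\int_\T|\partial_yH|_H^2\Big)^{1/2}\Big(\int_\T|\partial_\theta H|_H^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
A dot denotes $\partial_y$ and a prime denotes $\partial_\theta$. In this proof $\|\cdot\|$ is the $L^2(\T)$ norm built on the Frobenius norm. List the components in $I$ first, and write $H=R^*R$ with $R$ smooth and block upper triangular. Its diagonal blocks are $R_1$ and $R_2$, one of which may be absent. Put $X=R^{-*}\dot HR^{-1}$, so that $\|X\|^2=\int_\T|\dot H|_H^2$.

\emph{Step 1: the derivative as a trace.} Let $T=T_{S_-\cup S_+}(H)$, $T_0=T_{S_-}(H)\oplus T_{S_+}(H)$, and $N=T-T_0$. The operator $N$ consists of Hankel blocks with smooth symbols, so it is of class $C^1$ in the trace norm. By \eqref{eq:fredholm}, $\mu_\infty=-\log\det(\Id+T_0^{-1}N)$. Hence
\[
\dot\mu_\infty=-\tr(T^{-1}\dot N)+\tr(T^{-1}\dot T_0T_0^{-1}N)=\tr\big((T_0^{-1}-T^{-1})\dot T\big).
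\]
Here we used $T_0^{-1}NT^{-1}=T_0^{-1}-T^{-1}$, and the fact that $T_0^{-1}\dot N$ is block off-diagonal and has trace zero. If the inverses are extended by zero, then $\Pi_S=R\,T_S(H)^{-1}R^*$. Therefore
\begin{equation}\label{eq:trace}
\dot\mu_\infty=\tr\big(X(\Pi_{S_-}+\Pi_{S_+}-\Pi_{S_-\cup S_+})\big).
\end{equation}

\emph{Step 2: the three projections.} By Theorem \ref{thm:fact} we can write
\[
R=U\Psi,\qquad R_1=U_1\Psi_1,\qquad R_2=U_2\Psi_2 ,
\]
with $U,U_1,U_2$ smooth and unitary. We choose $\Psi^{\pm1}$ and $\Psi_2^{\pm1}$ with nonpositive frequencies, and $\Psi_1^{\pm1}$ with nonnegative frequencies. Let $P_+$ be the projection onto the nonnegative frequencies, and let $P_-=\Id-P_+$. Since $R$ is block upper triangular,
\[
\Pi_{S_-}=UP_-U^*,\qquad \Pi_{S_+}=U_1P_+U_1^*\oplus0,\qquad \Pi_{S_-\cup S_+}=\Id\oplus U_2P_-U_2^* .
\]
With $W=U_1\oplus U_2$, the combination of projections in \eqref{eq:trace} equals $UP_-U^*-WP_-W^*$. This trace class operator has the smooth kernel
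\[
\frac{W(s)W(t)^*-U(s)U(t)^*}{1-\e^{\iota(s-t)}},
\]
whose diagonal is $\iota(W'W^*-U'U^*)$. Integrating over the diagonal, we obtain
\begin{equation}\label{eq:cs}
|\dot\mu_\infty|\le\|X\|\,\|U'U^*-W'W^*\| .
\end{equation}

\emph{Step 3: the norm of the diagonal.} Denote the Hermitian and skew-Hermitian parts of a matrix $b$ by $b^h$ and $b^s$. Put $b=R'R^{-1}$ and $g=\Psi'\Psi^{-1}$. Then
\[
2b^h=R^{-*}H'R^{-1},\qquad b=U'U^*+UgU^* .
\]
All the frequencies of $g$ are strictly negative. Thus $\int_\T\tr g^2=0$, and taking real parts gives $\|g^s\|=\|g^h\|$. Since $U'U^*$ is skew-Hermitian, we have $b^h=Ug^hU^*$, and so
\[
U'U^*=b^s-Z,\qquad Z=Ug^sU^*,\qquad \|Z\|=\|b^h\| .
\]
Split $b=b_0+b_1$, where $b_0=R_1'R_1^{-1}\oplus R_2'R_2^{-1}$ and $b_1$ is strictly block upper triangular. The same argument, applied to $R_1$ and to $R_2$, gives
\[
W'W^*=b_0^s-Z_0,\qquad Z_0\text{ block diagonal},\qquad\|Z_0\|=\|b_0^h\| .
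\]
Hence $U'U^*-W'W^*=(b_1^s+Z_0)-Z$. We have $\|b_1^s\|=\|b_1^h\|$, and block diagonal matrices are orthogonal to block off-diagonal ones. It follows that
\[
\|b_1^s+Z_0\|^2=\|b_1^h\|^2+\|b_0^h\|^2=\|b^h\|^2 .
\]
We conclude that $\|U'U^*-W'W^*\|\le2\|b^h\|=(\int_\T|H'|_H^2)^{1/2}$. Together with \eqref{eq:cs}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:compare}
Let $F$ and $G$ be bounded positive definite functions on $\T$, with bounded inverses and finite energy. For all $I\subseteq J$ and $\eta>0$,
\begin{equation}\label{eq:compare}
|\mu_\infty(F;J,I)-\mu_\infty(G;J,I)|\le\D^\eta(F)+5\D^\eta(G)+\frac1\eta\int_\T\delta(F,G)^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:delta} we may replace $F,G$ by $F_J,G_J$, and so assume $J=\{1,\dots,r\}$. Suppose first that $F$ and $G$ are smooth, and let $H$ be the harmonic map of Theorem \ref{thm:harm}. By Lemma \ref{lem:grad}, the left-hand side of \eqref{eq:compare} is at most $\mathcal E/2$, where
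\[
\mathcal E=\int_0^\eta\!\int_\T|\nabla H|^2\dd\theta\dd y .
\]

To estimate $\mathcal E$, lift $H$ to the strip $\Sigma=\R\times(0,\eta)$. Let $\mathcal G\ge0$ be the Green function of $\Sigma$. The Poisson kernel of the lower side is
\[
P(x,y)=\frac1{2\eta}\,\frac{\sin(\pi y/\eta)}{\cosh(\pi x/\eta)-\cos(\pi y/\eta)},\qquad \int_\R P(x,y)\dd x=1-\frac y\eta .
\]
We have $P(x,y)/y\le k_\eta(x)$ and, as $y\to0$,
\[
\frac{P(x,\eta-y)}y\longrightarrow\tilde k_\eta(x):=\frac{\pi}{4\eta^2\cosh^2(\pi x/2\eta)}\quad\text{in }L^1(\R).
\]
Note that $\tilde k_\eta\le k_\eta$ and $\int_\R\tilde k_\eta=1/\eta$.

Fix $\theta$ and put $u=\delta(H,F(\theta))^2$. This function is smooth and periodic, with $u\ge0$ and $\Delta u\ge2|\nabla H|^2$. Green's representation formula at $(\theta,y)$ therefore gives
\[
2\int_\Sigma\mathcal G\big((\theta,y),z\big)|\nabla H(z)|^2\dd z
\le\int_\R\big(P(x,y)\,u(\theta+x,0)+P(x,\eta-y)\,u(\theta+x,\eta)\big)\dd x .
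\]
Divide by $y$ and let $y\to0$. Since $\mathcal G((\theta,y),z)/y\to P(z_1-\theta,z_2)$, Fatou's lemma applies on the left. Averaging the resulting inequality over $\theta$, we find
\[
2\int_0^\eta\Big(1-\frac y\eta\Big)\int_\T|\nabla H|^2\dd\theta\dd y
\le4\D^\eta(F)+\mathcal X,
\]
where
\[
\mathcal X=\int_\R\tilde k_\eta(x)\int_\T\delta\big(G(\theta+x),F(\theta)\big)^2\dd\theta\dd x
\le8\D^\eta(G)+\frac2\eta\int_\T\delta(F,G)^2
\]
by the triangle inequality. The same argument on the upper side gives the weight $y/\eta$ and the bound $4\D^\eta(G)+\mathcal X$. Adding the two, we get $2\mathcal E\le4\D^\eta(F)+4\D^\eta(G)+2\mathcal X$. This proves \eqref{eq:compare} for smooth symbols.

In general, apply the result to the Fej\'er means. The right-hand side converges by Lemma \ref{lem:fejer}. By \eqref{eq:bilip}, the entries of $F$ belong to $H^{1/2}$, so $\Gamma(F^{(q)})\to\Gamma(F)$ in the Hilbert--Schmidt norm. The self-adjoint operators $T_{S_\pm}(F^{(q)})^{-1/2}$ are uniformly bounded and converge strongly. Hence the operator $C$ in \eqref{eq:fredholm} converges in the Hilbert--Schmidt norm. The same holds for $G$, so the left-hand side converges as well.
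\end{proof}

\subsection{The converse estimate and the proof of Theorem \ref{thm:main}}

Define
\[
\mathcal J(F)=\frac12\int_\T\!\int_\T\frac{\tr\big(F(s)^{-1}F(t)+F(t)^{-1}F(s)-2\,\Id\big)}{|\e^{\iota s}-\e^{\iota t}|^2}\dd s\dd t .
\]

\begin{lemma}\label{lem:converse}
We have $\D(F)\le\mathcal J(F)\le E(F)-1$.
\end{lemma}

\begin{proof}
The first inequality follows from $\log^2\lambda\le\lambda+\lambda^{-1}-2$. For the second, assume $E(F)<\infty$ and take $R=F^{1/2}$. Let $\mathcal H_m$ be the space of the functions $Rp$, where $p$ is a vector trigonometric polynomial with frequencies in $[-m,m)$. The union of these spaces is dense in $L^2(\T,\C^r)$: if $v$ is orthogonal to all of them, then $Rv\in L^1$ has zero Fourier coefficients.

On this union define the idempotent $Q(Rp)=RP_+p$, and let $Q_m$ be its restriction to $\mathcal H_m$. Let $\sigma_j$ be the singular values in \eqref{eq:info} that correspond to $\mu_m(F)$, and set $t_j=\sigma_j^2/(1-\sigma_j^2)$. The principal vectors of the range and the kernel of $Q_m$ split $\mathcal H_m$ into orthogonal planes. On the $j$-th plane, $Q_m$ is unitarily similar to $\left[\begin{smallmatrix}1&\sqrt{t_j}\\0&0\end{smallmatrix}\right]$. Since $\prod_j(1+t_j)=\e^{\mu_m(F)}\le E(F)$, we obtain
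\[
\|Q_m\|^2\le E(F),\qquad\|Q_m-Q_m^*\|_2^2=2\sum_jt_j\le2\big(E(F)-1\big).
\]
Thus $Q$ extends to a bounded operator. The compression of $Q-Q^*$ to $\mathcal H_m$ is $Q_m-Q_m^*$, so $Q-Q^*$ is a Hilbert--Schmidt operator with the same bound.

Approximation by Fej\'er means shows that $Q(Rg)=RP_+g$ for every bounded $g$. Now test $Q-Q^*$ on pairs of bounded functions that are supported in disjoint closed arcs and vanish outside a set where $F$ and $F^{-1}$ are bounded. This identifies its kernel almost everywhere as
\[
\frac{R(s)R(t)^{-1}-R(s)^{-1}R(t)}{1-\e^{\iota(s-t)}} .
\]
The squared Frobenius norm of the numerator is the trace in the definition of $\mathcal J(F)$. Hence $2\mathcal J(F)=\|Q-Q^*\|_2^2\le2(E(F)-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:cuts} and \ref{lem:converse}, the chain \eqref{eq:chain} follows once we show that $\mu_\infty(F)\le\D(F)$. We may assume $\D(F)<\infty$. If $F$ and $F^{-1}$ are bounded, apply Theorem \ref{thm:compare} with $G=\Id$ and let $\eta\to\infty$. In general, put
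\[
F_\varepsilon=\big((F+\varepsilon\,\Id)^{-1}+\varepsilon\,\Id\big)^{-1}.
\]
This function and its inverse are bounded, and $\D(F_\varepsilon)\le\D(F)$ by Lemma \ref{lem:delta}. Since $0\le F_\varepsilon\le F+\varepsilon\,\Id$, we have $F_\varepsilon\to F$ in $L^1$. Therefore
\[
\mu_m(F)=\lim_{\varepsilon\to0}\mu_m(F_\varepsilon)\le\D(F)\qquad\text{for every }m,
\]
as required. The equivalences are immediate from \eqref{eq:chain}. When they hold, every $\mu_\infty(F;J,I)\le\mu_\infty(F)$ is finite, and \eqref{eq:limit} follows from \eqref{eq:sandwich}.
\end{proof}

\section{Block structures with multilevel Toeplitz blocks}\label{sec:multi}

We now allow any $d$. In several variables a symbol of finite energy can have zeros of power type, as Example \ref{ex:frac} shows. We make the following assumption.

\begin{assumption}\label{as:multi}
The function $F$ is continuous and, for each $a=1,\dots,d$:
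\begin{enumerate}
\item $\D_a(F)<\infty$;
\item on almost every line parallel to $e_a$, $F$ is positive definite at every point;
\item on every line parallel to $e_a$, for every $m$ and every $\C^r$-valued polynomial $p$ in $\e^{\iota\theta_a}$ of degree less than $m$,
\begin{equation}\label{eq:nik}
\max_{\theta_a}\,p^*Fp\le\Lambda m\int_\T p^*Fp\dd\theta_a ,
\end{equation}
where $\Lambda\ge1$ is a fixed constant.
\end{enumerate}
\end{assumption}

The assumption passes to principal submatrices. The Nikolskii inequality \eqref{eq:nik} holds for $F=\Id$ with $\Lambda=1$. It is preserved, with the same constant, by translations, sums, and averages. It is also preserved, with another constant, if $F$ is replaced by a symbol lying between two positive multiples of $F$. In particular, every positive definite trigonometric polynomial satisfies Assumption \ref{as:multi}.

\begin{lemma}\label{lem:transfer}
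Let $Q_0,Q_1$ be continuous symbols on $\T^l$, positive definite almost everywhere, that satisfy \eqref{eq:nik} in every direction. If all the sizes are at most $n$, then
\[
\delta\big(A_{\bn}(Q_0),A_{\bn}(Q_1)\big)^2\le(\Lambda n)^l\int_{\T^l}\delta(Q_0,Q_1)^2 .
\]
\end{lemma}

\begin{proof}
For $0<t<1$ let $Q_t=(1-t)Q_0+tQ_1$ and $X_t=Q_t^{-1/2}(Q_1-Q_0)Q_t^{-1/2}$. Choose a basis $p_j$ of the vector polynomials with coefficients in the index set of $A_{\bn}$, such that the functions $v_j=Q_t^{1/2}p_j$ are orthonormal. Apply \eqref{eq:nik} to $Q_t$ in each variable. This shows that $|v(\theta)|^2\le(\Lambda n)^l$ for every unit vector $v$ in the span of the $v_j$, which means that $\sum_jv_j(\theta)v_j(\theta)^*\le(\Lambda n)^l\,\Id$. By Bessel's inequality,
\[
\big|A_{\bn}(Q_1)-A_{\bn}(Q_0)\big|^2_{A_{\bn}(Q_t)}
=\sum_{j,k}|\langle X_tv_j,v_k\rangle|^2
\le\sum_j\|X_tv_j\|_{L^2}^2\le(\Lambda n)^l\int_{\T^l}\|X_t\|_2^2 .
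\]
Multiply by $w(t)$, integrate in $t$, and use \eqref{eq:chord} on both sides.
\end{proof}

Let $F^{a,\theta'}$ be the function of $\theta_a$ obtained by fixing the other variables at $\theta'\in\T^{d-1}$. Under Assumption \ref{as:sizes}, put $\bc_a=(c_{i,a})_i$ and
\[
J_a(y)=\{i:\ y_b<c_{i,b}\text{ for all }b\ne a\},\qquad y=(y_b)_{b\ne a}\in[0,1]^{d-1}.
\]
When $\Phi^\infty_{\bc_a}$ is applied to a principal submatrix, only the corresponding entries of $\bc_a$ are used.

\begin{theorem}\label{thm:multi}
Let $F$ satisfy Assumptions \ref{as:symbol} and \ref{as:multi}. If all the sizes are at most $n$, then
\begin{equation}\label{eq:area}
0\le\Phi_{\bn}(F)\le(\Lambda n)^{d-1}\sum_{a=1}^d\D_a(F).
\end{equation}
If Assumption \ref{as:sizes} also holds, then
\begin{equation}\label{eq:surface}
\lim_{n\to\infty}\frac{\Phi_{\bn}(F)}{n^{d-1}}
=\sum_{a=1}^d\int_{[0,1]^{d-1}}\int_{\T^{d-1}}\Phi^\infty_{\bc_a}\big(F^{a,\theta'}_{J_a(y)}\big)\dd\theta'\dd y .
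\end{equation}
\end{theorem}

In words, the surface term is the sum of the unilevel constants over all the grid lines.

\begin{proof}
We use induction on $d$. The case $d=1$ is Theorem \ref{thm:main}, so let $d\ge2$.

\emph{Step 1: removing one level.} Let $\bn'$ collect the sizes in the directions $2,\dots,d$, and put
\[
\bF(\theta_1)=A_{\bn'}\big(F(\theta_1,\cdot)\big).
\]
Then $A_{\bn}(F)$ is a unilevel block structure with symbol $\bF$, in which the component $(i,x')$ has size $n_{i,1}$. Denote its unilevel remainder by $\Phi^{(1)}(\bF)$. With $L(x)=\{i:x<n_{i,1}\}$, the definitions give
\begin{equation}\label{eq:rec}
\Phi_{\bn}(F)=\Phi^{(1)}(\bF)+\sum_{x=0}^{n-1}\int_\T\Phi_{\bn'}\big(F_{L(x)}(\theta_1,\cdot)\big)\dd\theta_1 .
\end{equation}
By induction, \eqref{eq:rec} shows that $\Phi_{\bn}\ge0$ for every bounded symbol satisfying Assumption \ref{as:symbol}. Indeed, this inequality in dimension $d-1$ makes $\log\det\bF$ integrable, so that Theorem \ref{thm:main} applies to $\bF$.

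Now use Assumption \ref{as:multi}. By its second item, every slice $F(\theta_1,\cdot)$ is positive definite almost everywhere, so $\bF$ is continuous and positive definite. Theorem \ref{thm:main} and Lemma \ref{lem:transfer} give
\[
\Phi^{(1)}(\bF)\le\D(\bF)\le(\Lambda n)^{d-1}\D_1(F).
\]
Almost every slice satisfies Assumptions \ref{as:symbol} and \ref{as:multi}, so \eqref{eq:area} follows from \eqref{eq:rec} and the induction hypothesis. Moreover, the sum in \eqref{eq:rec}, divided by $n^{d-1}$, tends to the terms of \eqref{eq:surface} with $a\ge2$. Here dominated convergence is justified by \eqref{eq:area} for the slices.

It remains to treat $\Phi^{(1)}(\bF)$. Fix $I\subseteq J$, and use the same letters for the corresponding sets of components $(i,x')$ of $\bF$. We claim that, for $m\in\{1,2,\dots,\infty\}$,
\begin{equation}\label{eq:claim}
\frac{\mu_m(\bF;J,I)}{n^{d-1}}\longrightarrow
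\bar\mu_m(F):=\int_{[0,1]^{d-1}}\int_{\T^{d-1}}\mu_m\big(F^{1,\theta'};J\cap J_1(y),I\cap J_1(y)\big)\dd\theta'\dd y .
\end{equation}
By monotone convergence and Theorem \ref{thm:main}, $\bar\mu_m(F)$ increases to $\bar\mu_\infty(F)\le\D_1(F)$. Granting the claim, apply \eqref{eq:sandwich} to $\bF$, let $n\to\infty$, and then let $m\to\infty$. This shows that $\Phi^{(1)}(\bF)/n^{d-1}$ tends to the term of \eqref{eq:surface} with $a=1$. Note that a layer with $I_k\cap J_1(y)=I_{k+1}\cap J_1(y)$ contributes zero.

\emph{Step 2: the claim for finite $m$.} Let $Q$ be a continuous symbol on $\T^{d-1}$ that satisfies Assumption \ref{as:symbol}. We first show that
\begin{equation}\label{eq:firstorder}
n^{1-d}\log\det A_{\bn'}(Q)\longrightarrow\int_{[0,1]^{d-1}}\gamma\big(Q_{J_1(y)}\big)\dd y .
\end{equation}
The lower bound follows from $\Phi_{\bn'}(Q)\ge0$. For the upper bound, choose a positive definite trigonometric polynomial between $Q$ and $Q+\varepsilon\,\Id$, apply \eqref{eq:area} to it, and let $\varepsilon\to0$.

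The number $\mu_m(\bF;J,I)$ is a combination of three log-determinants. Each is of the type \eqref{eq:firstorder} with $Q(\theta')=T_S(F^{1,\theta'})$. Here $S$ is $J\times[-m,0)$, or $I\times[0,m)$, or their union, and the component $(i,x)\in S$ has the sizes $n_{i,2},\dots,n_{i,d}$. Each of these sets $S$ is a translate of the index set of a unilevel block structure. So the first inequality in \eqref{eq:chain} shows that $\log\det Q$ is integrable. Thus \eqref{eq:firstorder} gives \eqref{eq:claim}.

\emph{Step 3: the claim for $m=\infty$ and a trigonometric polynomial.} Let $G$ be a trigonometric polynomial of degree at most $q$, with $\kappa^{-1}\Id\le G\le\kappa\,\Id$ and $\kappa>1$. Then $\bG(\theta_1)=A_{\bn'}(G(\theta_1,\cdot))$ has the same properties, and its order is at most $rn^{d-1}$. Let $T$ be the matrix of $\bG$ on the union of the two sets defining $\mu_m$, and let $T_0$ be its block diagonal part. Then
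\[
\mu_m(\bG;J,I)=\sum_{j\ge1}\frac1j\tr\big((\Id-T/\kappa)^j-(\Id-T_0/\kappa)^j\big).
\]
The difference $T-T_0$ has norm at most $\kappa$ and rank at most $2qrn^{d-1}$. Hence the $j$-th term has modulus at most $2qrn^{d-1}(1-\kappa^{-2})^{j-1}$. This term is a sum over closed paths of length $j$ that cross the cut, so it is independent of $m$ once $m\ge jq$. Therefore $n^{1-d}\mu_m(\bG;J,I)$ converges as $m\to\infty$, uniformly in $n$. By Step 2, \eqref{eq:claim} holds for $G$ with $m=\infty$.

\emph{Step 4: the claim for $m=\infty$ in general.} Take $G=F^{(q)}+\varepsilon\,\Id$, which satisfies \eqref{eq:nik} with the same $\Lambda$ as $F$, and set
\[
\mathcal R=\D_1^\eta(F)+5\D_1^\eta(G)+\frac1\eta\int_{\T^d}\delta(F,G)^2 .
\]
Apply Theorem \ref{thm:compare} to $\bF$ and $\bG$, together with Lemma \ref{lem:transfer}. Apply it also to $F^{1,\theta'}$ and $G^{1,\theta'}$, which is possible for almost every $\theta'$. We obtain
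\[
|\mu_\infty(\bF;J,I)-\mu_\infty(\bG;J,I)|\le(\Lambda n)^{d-1}\mathcal R,\qquad
|\bar\mu_\infty(F)-\bar\mu_\infty(G)|\le\mathcal R .
\]
By Step 3, it suffices to make $\mathcal R$ arbitrarily small.

All the energies $\D_a(F)$ are finite. Changing one variable at a time, we see that $\delta(F(\theta),F(\tilde\theta))^2$ is integrable on $\T^d\times\T^d$. Hence $\|\log F\|_2=\delta(F,\Id)$ belongs to $L^2$, and $\int_{\T^d}\delta(F,F+\varepsilon\,\Id)^2\to0$ as $\varepsilon\to0$, by dominated convergence. Choose first $\eta$ so that $\D_1^\eta(F)$ is small. Next choose $\varepsilon$ so that $\eta^{-1}\int_{\T^d}\delta(F,F+\varepsilon\,\Id)^2$ is small. Since $\D_1^\eta(F+\varepsilon\,\Id)\le\D_1^\eta(F)$, Lemma \ref{lem:fejer} applied to $F+\varepsilon\,\Id$ shows that $\mathcal R$ is small for large $q$.
\end{proof}

\section{Approximation and preconditioning}\label{sec:prec}

A \emph{blocking} is a partition of $\{x:I(x)\ne\emptyset\}$ into $M$ boxes, on each of which $I(x)$ is constant. Cutting at the values $n_{i,a}$ gives a blocking with $M\le r^d$, whatever the size ratios are. Let $\widehat A_{\bn}$ be obtained from $A_{\bn}$ by deleting the entries that couple different boxes. Up to a permutation, it is a direct sum of block Toeplitz matrices with symbols $F_I$.

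For $d=1$, let $S_{\bn}$ be obtained by replacing each summand $T_\ell(F_I)$ with its Frobenius optimal block circulant $C_\ell(F_I)$ \cite{Chan}. For fixed $r$, a system with matrix $S_{\bn}$ is solved in $O(n\log n)$ operations, where $n=\max_in_i$. When all the intervals have the same length, $\widehat A_{\bn}$ and $S_{\bn}$ are the approximation and the preconditioner of \cite{source}, with the Frobenius optimal choice of circulants.

Both matrices are block diagonal parts of $A_{\bn}$ in a suitable orthonormal basis. If $B$ denotes either of them, then $B$ is positive definite and the eigenvalues $\lambda_j$ of $B^{-1}A_{\bn}$ have mean $1$. The Kaporin number of $B^{-1}A_{\bn}$ is then $K(B)=\det B/\det A_{\bn}$, and
\[
\log K(B)=\sum_j\psi(\lambda_j),\qquad\psi(\lambda)=\lambda-1-\log\lambda\ge0 .
\]
This number controls both the outliers and the iteration. First, for $0<\epsilon<1$,
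\begin{equation}\label{eq:outliers}
\#\{j:|\lambda_j-1|>\epsilon\}\le\frac{\log K(B)}{\psi(1+\epsilon)} .
\end{equation}
Second, by Kaporin's theorem \cite{Kaporin}, the residuals $\mathbf r_k$ of the preconditioned conjugate gradient (PCG) method in exact arithmetic satisfy
\begin{equation}\label{eq:pcg}
\|\mathbf r_k\|_{B^{-1}}\le\big(K(B)^{1/k}-1\big)^{k/2}\,\|\mathbf r_0\|_{B^{-1}} .
\end{equation}

\begin{theorem}\label{thm:block}
For $d=1$ and every blocking, $\log K(\widehat A_{\bn})\le M\D(F)$. For any $d$, if Assumption \ref{as:multi} holds and all the sizes are at most $n$, then
\[
\log K(\widehat A_{\bn})\le M(\Lambda n)^{d-1}\sum_{a=1}^d\D_a(F).
\]
\end{theorem}

\begin{proof}
The first order terms of $\log\det\widehat A_{\bn}$ and $\log\det A_{\bn}$ coincide. So $\log K(\widehat A_{\bn})$ is the sum of the remainders of the $M$ summands, minus $\Phi_{\bn}(F)\ge0$. Apply \eqref{eq:chain} or \eqref{eq:area} to each summand.
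\end{proof}

By \eqref{eq:outliers}, a multilevel blocking with bounded $M$ creates only $O(n^{d-1})$ outliers for each fixed $\epsilon$. This remains true in the presence of the zeros allowed by Assumption \ref{as:multi}. In the unilevel case we can include the circulant step and obtain a characterization.

\begin{theorem}\label{thm:circ}
Let $d=1$ and let $F$ satisfy Assumption \ref{as:symbol}. For all sizes and all blockings,
\begin{equation}\label{eq:upper}
\log K(S_{\bn})\le32M\big(E(F)-1\big)\le32M\big(\e^{\D(F)}-1\big).
\end{equation}
Along any sequence of sizes and blockings in which the length of the first interval tends to infinity,
\begin{equation}\label{eq:lower}
\liminf\,\log K(S_{\bn})\ge\log E(F)\ge\log\big(1+\D(F)\big).
\end{equation}
If $M$ is bounded along such a sequence, then $K(S_{\bn})$ is bounded if and only if $\D(F)<\infty$.
\end{theorem}

\begin{proof}
Since $\Phi_{\bn}(F)\ge0$, the number $\log K(S_{\bn})$ is at most the sum, over the $M$ intervals, of $\log\det C_\ell(F_I)-\ell\gamma(F_I)$. By the monotonicity of $\mathcal I$ we have $E(F_I)\le E(F)$. Hence it suffices to bound one such term, with $F$ in place of $F_I$.

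The matrix $C_\ell(F)$ is unitarily similar to the direct sum of the matrices $Y_j=\int_\T\phi_jF$, $0\le j<\ell$, where
\[
\phi_j(\theta)=\frac1\ell\Big|\sum_{x=0}^{\ell-1}\e^{\iota x(\theta-\theta_j)}\Big|^2
\le\frac4{\ell\,|\e^{\iota\theta}-\e^{\iota\theta_j}|^2},\qquad\theta_j=\frac{2\pi j}\ell .
\]
These kernels satisfy $\int_\T\phi_j=1$ and $\sum_j\phi_j=\ell$. For each $j$, one of the points $\e^{\iota s},\e^{\iota t}$ is at distance at least $|\e^{\iota s}-\e^{\iota t}|/2$ from $\e^{\iota\theta_j}$. Therefore
\[
\sum_j\phi_j(s)\phi_j(t)\le\frac{32}{|\e^{\iota s}-\e^{\iota t}|^2}.
\]
Using $\log\lambda\le\lambda-1$ and then symmetrizing in $s$ and $t$, we get
\begin{align*}
\log\det C_\ell(F)-\ell\gamma(F)&=\sum_j\int_\T\phi_j(t)\log\det\big(F(t)^{-1}Y_j\big)\dd t\\
&\le\int_\T\!\int_\T\sum_j\phi_j(s)\phi_j(t)\,\tr\big(F(t)^{-1}F(s)-\Id\big)\dd s\dd t\le32\,\mathcal J(F).
\end{align*}
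Now \eqref{eq:upper} follows from Lemma \ref{lem:converse} and Theorem \ref{thm:main}.

For \eqref{eq:lower}, fix $m$. All the components are present on the first interval; let $\ell$ be its length. Restrict $A_{\bn}$ and $S_{\bn}$ to the last $m$ points of this interval, followed by the first $m$. The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$. By interlacing, the restriction does not increase $\sum_j\psi(\lambda_j)$.

As $\ell\to\infty$, the restriction of $A_{\bn}$ tends to $T_m(F)\oplus T_m(F)$, by the Riemann--Lebesgue lemma. The coefficients of $C_\ell(F)$ are $(1-k/\ell)\hat F(k)+(k/\ell)\hat F(k-\ell)$, $0\le k<\ell$, so the restriction of $S_{\bn}$ tends to $T_{2m}(F)$. The limit pencil has the eigenvalues $1/(1\pm\sigma_j)$, with $\sigma_j$ as in the proof of Lemma \ref{lem:converse}. Hence
\[
\liminf\,\log K(S_{\bn})\ge\sum_j\Big(\frac{2\sigma_j^2}{1-\sigma_j^2}+\log(1-\sigma_j^2)\Big)\ge-\sum_j\log(1-\sigma_j^2)=\mu_m(F).
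\]
Let $m\to\infty$ and use Lemma \ref{lem:cuts} and Theorem \ref{thm:main}.
\end{proof}

Thus, when $\D(F)<\infty$ and $M$ is bounded, the eigenvalues of $S_{\bn}^{-1}A_{\bn}$ stay in a fixed compact subset of $(0,\infty)$ and are strongly clustered at $1$. By \eqref{eq:pcg}, $k$ steps of PCG reduce the residual by a factor at most $(c/k)^{k/2}$, where $c$ depends only on $M$ and $\D(F)$. The symbol need not be continuous, bounded, or boundedly invertible.

\section{Examples}\label{sec:ex}

The following examples show what the hypotheses allow and why they take the present form.

\begin{example}[The ordering of the sizes matters]
Let $t>0$ and
\[
F(\theta)=\begin{bmatrix}\cosh t&\e^{-\iota\theta}\sinh t\\ \e^{\iota\theta}\sinh t&\cosh t\end{bmatrix}.
\]
The matrix $A_{\bn}$ splits into $\min\{n_1,n_2-1\}$ blocks of order $2$ with determinant $1$, and blocks of order $1$ equal to $\cosh t$. Hence $\Phi_{\bn}(F)=2\log\cosh t=\log E(F)$ if $n_1\ge n_2$, whereas $\Phi_{\bn}(F)=0$ if $n_1<n_2$. Both bounds on $\Phi_{\bn}$ in \eqref{eq:chain} are attained. Moreover,
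\[
\D(F)=\int_\T\frac{\operatorname{arsinh}^2\big(\sinh t\,\sin(x/2)\big)}{\sin^2(x/2)}\dd x
\]
has order $\e^t$ as $t\to\infty$. So, unlike in the scalar case, $\D(F)$ is not bounded by a multiple of $\log E(F)$.
\end{example}

\begin{example}[The condition $\log F\in H^{1/2}$ is not sufficient]
This condition is necessary for $E(F)<\infty$, because $\|\log X-\log Y\|_2\le\delta(X,Y)$ \cite[Chapter 6]{Bhatia}. Since points have zero $H^{1/2}$ capacity, there is $u\ge0$ in $H^{1/2}(\T)$, with $\e^u\in L^1$, that equals $j$ on an arc $\Omega_j$ for every $j\ge1$. Let $v=\sum_j\e^{-j}v_j$, where $v_j$ is a fixed smooth bump, translated and dilated to fit $\Omega_j$. Define $F$ by
\[
\log F=u\begin{bmatrix}\cos v&\sin v\\ \sin v&-\cos v\end{bmatrix}.
\]
Assumption \ref{as:symbol} holds. The $j$-th bump changes $\log F$ by $O(j\e^{-j})$ in $H^{1/2}$, so $\log F\in H^{1/2}$. On $\Omega_j\times\Omega_j$, the trace in the definition of $\mathcal J(F)$ equals $8\sinh^2(j)\sin^2((v(s)-v(t))/2)$. Each of these squares therefore contributes at least a fixed positive amount to $\mathcal J(F)$. By Lemma \ref{lem:converse}, $E(F)=\infty$. A similar phenomenon for compactness appears in \cite{TV}.
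\end{example}

\begin{example}[Zeros of fractional order]\label{ex:frac}
Let $d\ge2$, $\alpha_a\ge1$, and $\rho(\theta)=\sum_a|\theta_a|^{\alpha_a}$ on $[-\pi,\pi]^d$. Suppose that $F$ is Lipschitz on $\T^d$ and that
\[
\kappa^{-1}\rho\,\Id\le F\le\kappa\rho\,\Id,\qquad\|\partial_aF\|_2\le\kappa\rho^{1-1/\alpha_a}\quad\text{a.e.}
\]
This is the behavior of the two-level fractional diffusion symbols used in \cite[Example 3]{source}. Assumption \ref{as:symbol} and the second item of Assumption \ref{as:multi} are clear. We check the other two items.

On a line parallel to $e_a$, put $\tau=(\sum_{b\ne a}|\theta_b|^{\alpha_b})^{1/\alpha_a}$ and $L=\log(2+1/\tau)$. The speed of $F$ in $\mathcal P$ is $O(1/(|\theta_a|+\tau))$, so the loop has length $O(L)$. For $|x|\le\pi$, the distance $\delta(F(\theta+xe_a),F(\theta))$ has mean $O(L|x|)$ on the line and maximum $O(\min\{L,|x|/\tau\})$. The energy on the line is thus $O(L^3)$, which is integrable over $\T^{d-1}$.

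It suffices to verify \eqref{eq:nik} for the scalar weight $|1-z|^\alpha$, with $z=\e^{\iota\theta_a}$. If $\deg p<m$, both $v(z)=|1-z|^\alpha|p(z)|^2$ and $|z|^{2m+\alpha}v(1/z)$ are subharmonic in $\C$. So the mean of $v$ on $|z|=t$ is at most $\max\{1,t\}^{2m+\alpha}\int_\T v$. The mean value inequality on discs of radius $1/(2m)$ now gives \eqref{eq:nik}. Hence Theorems \ref{thm:multi} and \ref{thm:block} apply.
\end{example}

\begin{example}[Finite energy alone is not sufficient for $d\ge2$]
We construct a scalar symbol $f=\lim_jf_j$, with $f_0=1$ and $f_j=f_{j-1}\e^{u_j}$. Given $f_{j-1}$, set
\[
\beta_j=\frac{2^{-j}}{\|f_{j-1}\|_\infty},\qquad
b_j=\frac12\log\Big(1+\frac{\beta_j}{2\|f_{j-1}\|_\infty}\Big),
\]
and choose an integer $N_j\ge j/b_j$. Let $\bn_j=(N_j,\dots,N_j)$. Let $u_j\ge0$ be a sum of equal conical bumps of radius $\varepsilon$, centered at the points of $2\pi\Z^d/N_j$. Their height is fixed by $\int_{\T^d}(\e^{u_j}-1)=\beta_j$, and it is $O(\log(1/\varepsilon))$. As $\varepsilon\to0$,
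\[
A_{\bn_j}(\e^{u_j}-1)\to\beta_j\,\Id,\qquad\|u_j\|_{H^{1/2}}^2=O\big(\varepsilon^{d-1}\log^2(1/\varepsilon)\big)\to0 .
\]
Choose $\varepsilon$ so that $A_{\bn_j}(\e^{u_j}-1)\ge\frac12\beta_j\,\Id$ and $\|u_j\|_{L^1}+\|u_j\|_{H^{1/2}}\le2^{-j}b_j$. Then $f\in L^1$ and $\log f\in H^{1/2}$, so all the energies $\D_a(f)$ are finite. On the other hand, $A_{\bn_j}(f)\ge\e^{2b_j}A_{\bn_j}(f_{j-1})$. Since the $b_j$ decrease, we also have $\gamma(f)-\gamma(f_{j-1})\le b_j$. Hence $\Phi_{\bn_j}(f)\ge b_jN_j^d\ge jN_j^{d-1}$, and the remainder is not of surface order.
\end{example}

\section{Conclusions}\label{sec:end}

For positive definite unilevel block structures, the condition $\D(F)<\infty$ decides both the validity of the strong Szeg\H{o} theorem and the boundedness of the Kaporin number of the Frobenius optimal blocking preconditioner. The estimates are independent of the size ratios and of the order of the symbol. This last property gave the multilevel surface term under Assumptions \ref{as:sizes} and \ref{as:multi}.

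Several questions remain open. A unilevel symbol with a zero of power type has infinite energy, and our results then show that the remainder and the Kaporin number are unbounded without giving their growth. In the multilevel case we have only a sufficient condition, and we have analyzed the blocking step but not the subsequent circulant or $\tau$ approximation, which is subject to the barriers in \cite{ST}. Finally, the proofs depend on positivity and translation invariance, so indefinite symbols, rectangular symbols, and variable coefficients are not covered.

\end{document}
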